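# Minimum description length order estimators can be arbitrarily inefficient for hidden Markov models with Poisson and Gaussian emissions

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a finite alphabet, penalized likelihood and penalized mixture estimators of the order of a hidden Markov model attain the best underestimation exponent compatible with consistency (Gassiat & Boucheron, 2003). Chambaz, Garivier & Gassiat (2009) extended the consistency of these estimators to Poisson and Gaussian emissions. We show that no fixed fraction of the optimal exponent can be guaranteed there. With Poisson means allowed to approach zero, there are three-state sources whose optimal exponent is of order $\lambda\to0$, while that of both estimators is $O(\lambda^2)$ for every penalty with increments at least those of BIC. With Gaussian emissions and the penalties of Chambaz et al., the ratio of the exponents can also be arbitrarily small, when the number of states and the signal-to-noise ratio are large. Both phenomena occur on open sets of parameters. For two-state Gaussian sources, maximum likelihood with a sublinear penalty retains at least a quarter of the optimal exponent.

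*Key words:* BIC, error exponent, infinite alphabet, order estimation, Stein's lemma

## 1 Introduction

Coding arguments entered the estimation of the order of a hidden Markov model (HMM), that is, of its least number of states, with the work of Finesso (1991), Kieffer (1993) and Liu & Narayan (1994). For finite alphabets, Gassiat & Boucheron (2003) proved two things about the resulting minimum description length (MDL) estimators. They are consistent without a prior bound on the order, and their probability of underestimation decays at the best exponential rate available to a consistent estimator. Chambaz, Garivier & Gassiat (2009), hereafter CGG, obtained the first property for Poisson and Gaussian emissions. It is natural to ask how much of the second can be added to their theorems.

The optimal exponent for Markov order estimation is due to Finesso et al. (1996). Beyond finite alphabets, Chambaz (2006) for independent data and Boucheron & Gassiat (2006) for autoregressions obtain positive exponents, and optimality in particular cases. Chambaz & Rousseau (2008) obtain positive exponents for Bayesian estimators and leave their optimality undecided. The preprint arXiv:2612.43516 studies the exponents of BIC in regular nested families of HMMs, a setting that excludes the choice of the number of states. Gassiat & Naulet (2026) treat Gaussian mixtures from a minimax point of view. In other testing problems, generalized likelihood ratios are known to miss the optimal exponent (Zeitouni et al., 1992). Our concern is the size of the loss.

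Let us describe the benchmark. For a source $P$ of order $k_0\ge2$ and an estimator $\widehat k_n$, let $\overline{\mathcal E}(\widehat k,P)$ and $\underline{\mathcal E}(\widehat k,P)$ be the upper and lower limits of $-n^{-1}\log P\{\widehat k_n<k_0\}$. By Stein's lemma, a consistent estimator satisfies

$$\overline{\mathcal E}(\widehat k,P)\le\mathcal E^*(P)=\min\{K_\infty(Q,P):Q\text{ has order less than }k_0\},$$

where $K_\infty$ is the Kullback-Leibler divergence rate. A standard construction attains this bound (Proposition 6), so any shortfall is due to the estimator.

In this paper we show that the shortfall of both CGG estimators is unbounded, for both families of emissions.

- **Poisson emissions** (Theorem 7). Let the range of the means contain $0$. An explicit three-state source with means $(\lambda,\lambda,0)$ has $\mathcal E^*\sim\lambda/2$ as $\lambda\to0$. Both estimators have exponent $O(\lambda^2)$, whether the penalty is BIC, that of CGG, or any other with increments at least those of BIC.
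- **Gaussian emissions** (Theorem 8). Let $\varepsilon>0$, and let the range of the means be large enough relative to the noise. With the CGG penalties, or any with larger increments, both estimators have exponent at most $\varepsilon\mathcal E^*$ at some source, whose order depends on $\varepsilon$.

The bounds persist under small changes of the source. They therefore hold for some HMMs with positive transition probabilities and distinct means. In the other direction, maximum likelihood with a sublinear penalty loses at most a factor $4$ at Gaussian sources of order two (Proposition 9).

*Organization of the paper*

Section 2 constructs distributions under which the estimators select a small order. Section 3 places them close to sources of larger order and proves the main results. A geometric lemma is proved in Appendix A, and general facts on divergence rates in Appendix B.

## 2 Misleading distributions

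*Models and estimators*

The emissions are either Gaussian with known variance $\sigma^2$ (example **GE**) or Poisson (example **PE**). Their means lie in a nondegenerate compact interval $\mathcal C$, contained in $[0,\infty)$ in **PE**. Let $\Theta_k$ be the set of pairs $\theta=(\mathbf p,\mathbf m)$, where $\mathbf p$ is a $k\times k$ transition matrix and $\mathbf m\in\mathcal C^k$. Given the hidden chain $(Z_t)_{t\ge0}$, the observations $X_t$, $t\geq 1$, are independent with means $m_{Z_t}$.

Let $g_\theta$ be the density of $X_1^n$ when $Z_0$ is uniform, and set

$$\widehat g_k=\sup_{\theta\in\Theta_k}g_\theta,\qquad q_k=\int g_\theta\,d\nu_k(\theta).$$

Under $\nu_k$, the rows of $\mathbf p$ and the means are all independent. The rows are Dirichlet$(1/2,\dots,1/2)$. The means have a fixed density that is continuous and positive on $\mathbb R$ in **GE** and on $(0,\infty)$ in **PE**. This includes the Gaussian and Gamma priors of CGG. The estimators are

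$$\widehat k_n^{\rm ML}=\arg\min_{k\ge1}\{-\log\widehat g_k+\mathrm{pen}(n,k)\},\qquad\widehat k_n^{\rm MIX}=\arg\min_{k\ge1}\{-\log q_k+\mathrm{pen}(n,k)\}.$$

We take the smallest minimizer, or $\infty$ if there is none. We say that $j$ *beats* $k$ if the criterion is strictly smaller at $j$ than at $k$.

Write $\Delta_{nk}=\mathrm{pen}(n,k+1)-\mathrm{pen}(n,k)$. We use two conditions, each required for all $k\ge1$ and all $n$ beyond a fixed value.

- **(B)** $\Delta_{nk}\ge\frac12(2k+1)\log n$.
- **(C)** $\Delta_{nk}\ge\frac12((k+1)^2+2)\log n$ for $\widehat k_n^{\rm ML}$, and $\Delta_{nk}\ge\frac12(k^2+2)\log n$ for $\widehat k_n^{\rm MIX}$.

The BIC penalty $\frac12k^2\log n$ satisfies (B) with equality. The HMM penalties in Theorems 5 and 6 of CGG satisfy (C), which implies (B).

Throughout, $K$ is the Kullback-Leibler divergence, and $c,c'$ are positive constants that may change from line to line.

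*Poisson emissions*

Fix an integer $B\ge1$ and a small $\lambda>0$. Put $N=\lfloor n/B\rfloor$ and $s=\lfloor\lambda n/2\rfloor$, and cut $\{1,\dots,NB\}$ into $N$ consecutive blocks of length $B$. Choose $s$ distinct blocks uniformly at random, and then one position uniformly in each. Let $\mu_n^{B,\lambda}$ be the law of the sequence $x_1^n$ that equals $1$ at these positions and $0$ elsewhere.

**Proposition 1** *In example **PE**, assume (B). Let $\lambda$ be small enough, depending on $B$ only, and let $\lambda/2$ be interior to $\mathcal C$. Then both estimators satisfy $\mu_n^{B,\lambda}\{\widehat k_n\le2\}\ge1/2$ for all large $n$.*

*Gaussian emissions*

By scaling we take $\sigma=1$. Let $\phi_m$ be the $N(m,1)$ density and $\gamma$ the standard Gaussian density on $\mathbb R^d$. We use the same symbol for a density and its measure.

**Proposition 2** *In example **GE**, assume (C). Let $g$ be the density of $X_1^n$ under a fixed $\theta_1\in\Theta_j$, with any law for $Z_0$. Let $h_n\ge0$ satisfy $\int h_ng=1$ and*

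$$\int h_n(x)\prod_{t=1}^n\phi_{y_t}(x_t)\,dx\le1\qquad\text{for all }y\in\mathbb R^n.\tag{1}$$

*If $\mu_n$ has density $h_ng$, then both estimators satisfy $\mu_n\{\widehat k_n\le j\}\to1$.*

The next result shows that a perturbation of this kind can remove almost all of the divergence between two Gaussian mixtures.

**Proposition 3** *For every $\delta>0$ there are $d\ge1$ and a Borel set $V\subset\mathbb R^d$ with the following property. For all large $A$ there are $w\in(0,1)$, $u>0$ and a bounded function $b>-1$ such that the densities*

$$\psi_0=2^{-d}\sum_{y\in\{\pm A\}^d}\gamma(\cdot-y),\qquad\psi=(1-w)\psi_0+w\gamma$$

*satisfy:*

*(i) $\int b(x)\gamma(x-y)\,dx\le0$ for all $y\in\mathbb R^d$, with equality on $\{0\}\cup\{\pm A\}^d$;*

*(ii) $\psi(V)\ge w/2$ and $\psi_0(V)\le we^{-u}$;*

*(iii) $K((1+b)\psi,\psi_0)\le2\delta wu$.*

*Moreover, $u\to\infty$ and $wu\to0$ as $A\to\infty$.*

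*Comment*

Condition (1) is the gradient condition for a maximum likelihood mixture (Lindsay, 1983), which also characterizes reverse information projections (Li, 1999). It allows the change-of-measure argument that CGG use against overestimation to be run outside the model.

On a finite alphabet, HMMs of growing order approximate every stationary law, so any departure from a small model is eventually noticed by a larger one. Poisson and Gaussian HMMs have no such density property. The distributions above depart from a small model in directions that no additional state can fit.

Proposition 3 rests on the following lemma, proved in Appendix A. It moves almost all Gaussian mass towards the boundary of an $\ell^1$ ball without increasing the Laplace transform anywhere.

**Lemma 4** *For every $\delta>0$ there are $d\ge1$, radii $0<r_0<r$ and a smooth function $f$ with compact support in $\{|x|_1<r\}\subset\mathbb R^d$ such that:*

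*(a) $\int f=0$, and $\int e^{y\cdot x}f(x)\,dx\le0$ for all $y\in\mathbb R^d$;*

*(b) $\inf(1+f/\gamma)>0$;*

*(c) $\gamma\{|x|_1\le r_0\}\ge1/2$ and $\int(r-|x|_1)_+(\gamma+f)\,dx\le\delta(r-r_0)$.*

*Proofs of Propositions 1, 2 and 3*

We use the inequality of Davisson et al. (1981). If $n_1+\dots+n_k=n$ and $\mathrm{Dir}$ is the Dirichlet$(1/2,\dots,1/2)$ law, then

$$\prod_j\Big(\frac{n_j}n\Big)^{n_j}\le R_k(n)\int\prod_j\omega_j^{n_j}\,\mathrm{Dir}(d\omega),\qquad R_k(n)=\prod_{i=0}^{n-1}\frac{2i+k}{2i+1}.\tag{2}$$

Here $R_1=1$, and $R_2(n)\le2\sqrt n$ for $n\ge1$. For $k\ge3$, Bernoulli's inequality gives $R_k(n)\le R_3(n)^{(k-1)/2}=(2n+1)^{(k-1)/2}$.

Let $W_k$ be the law of $Z_0^n$ averaged over the prior on $\mathbf p$. Applying (2) to each row gives

$$\sup_{\mathbf p}P_{\mathbf p}(z_0^n)\le S_k(n)W_k(z_0^n),\qquad S_k(n)=\max_{n_1+\dots+n_k=n}\prod_jR_k(n_j)\le(4n)^{k(k-1)/2}.\tag{3}$$

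For $k,n\ge3$, concavity of the logarithm improves this to $S_k(n)\le(2n/k+1)^{k(k-1)/2}\le n^{k(k-1)/2}$.

*Proof of Proposition 1.* Expectations are under $\mu_n^{B,\lambda}$. Let $v\in\mathbb R_+^n$ have average $\bar v$. Then $E\prod_tv_t^{X_t}$ is the $s$-th elementary symmetric mean of the $N$ block averages of $v$. By Maclaurin's inequality, it is at most the $s$-th power of their arithmetic mean. Hence, for small $\lambda$ and large $n$,

$$E\prod_tv_t^{X_t}\le(1+1/N)^s\,\bar v^s\le2\bar v^s.\tag{4}$$

Almost surely $\widehat g_1$ equals $\ell_n=e^{-s}(s/n)^s$. By (B), $\mathrm{pen}(n,k)-\mathrm{pen}(n,1)\ge\frac12(k^2-1)\log n$.

For any sequence of means $v$, (4) bounds the expected Poisson likelihood by $2e^{-n\bar v}\bar v^s\le2\ell_n$. Thus $Eq_k\le2\ell_n$. Integrating over $|m-s/n|\le n^{-1/2}$ gives $q_1\ge cn^{-1/2}\ell_n$. By Markov's inequality, the probability that $1$ fails to beat some $k\ge3$ in the mixture criterion is at most $c'\sum_{k\ge3}n^{1-k^2/2}$, which tends to $0$.

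For maximum likelihood, fix a hidden path. Let $n_j$ be the number of times $t\in\{1,\dots,n\}$ with $z_t=j$, and $s_j$ the number of ones at those times. The conditional likelihood, maximized over the means and divided by $\ell_n$, is at most

$$\prod_{j:n_j>0}\Big(\frac{s_j}s\cdot\frac n{n_j}\Big)^{s_j}\le R_k(s)\int\prod_t\Big(\frac{n\omega_{z_t}}{n_{z_t}}\Big)^{X_t}\mathrm{Dir}(d\omega).$$

The numbers $n\omega_{z_t}/n_{z_t}$ have average at most $1$, so (4) bounds the expectation by $2R_k(s)$. Sum over paths using (3), and note that $2s+1\le2\lambda n$ for large $n$. For all $k\ge3$,

$$E\,\widehat g_k/\ell_n\le2R_k(s)S_k(n)\le2(2\lambda)^{(k-1)/2}n^{(k^2-1)/2}.$$

So $1$ fails to beat some $k\ge3$ with probability at most $2\sum_{k\ge3}(2\lambda)^{(k-1)/2}\le1/2$. $\square$

*Proof of Proposition 2.* Let $\Gamma\subset\mathcal C$ be a grid of $O(\sqrt n)$ points, with mesh at most $n^{-1/2}$, that contains both endpoints. Given a hidden path, rounding the maximizing means to $\Gamma$ costs at most $1/2$ per state in log-likelihood. Thus

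$$\widehat g_k(x)\le S_k(n)e^{k/2}\sum_{\mathbf m\in\Gamma^k}\sum_zW_k(z)\prod_t\phi_{m_{z_t}}(x_t).\tag{5}$$

By (1), $E_{\mu_n}[\widehat g_k/g]=\int h_n\widehat g_k\le(cn)^{k^2/2}$, with $c$ depending only on $\mathcal C$. Also $\widehat g_j\ge g_{\theta_1}\ge g/j$. For $k>j$, (C) gives

$$\mathrm{pen}(n,k)-\mathrm{pen}(n,j)\ge\frac12\sum_{l=j+1}^k(l^2+2)\log n\ge\frac{k^2}2\Big(1+\frac1{(j+1)^2}\Big)\log n.$$

The probability that $j$ fails to beat some $k>j$ is therefore at most $j\sum_{k>j}(cn^{-1/(j+1)^2})^{k^2/2}$, which tends to $0$.

For the mixture criterion, (1) gives $E_{\mu_n}[q_k/g]\le1$. For any set $I$ of at most $n$ times and $|\tau|\le n^{-1/2}$,

$$\prod_{t\in I}\phi_{m+\tau}(x_t)+\prod_{t\in I}\phi_{m-\tau}(x_t)\ge2e^{-1/2}\prod_{t\in I}\phi_m(x_t).$$

Integrating around each mean of $\theta_1$ and using (3), we get $q_j\ge cn^{-j^2/2}g$ everywhere. By (C), $\mathrm{pen}(n,k)-\mathrm{pen}(n,j)\ge(j^2/2+k-j)\log n$. So the failure probability is at most $c'\sum_{k>j}n^{j-k}$, which tends to $0$. $\square$

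*Proof of Proposition 3.* Take $d,r_0,r,f$ from Lemma 4 and set

$$V=\{|x|_1\le r_0\},\qquad w=e^{Ar-dA^2/2},\qquad u=A(r-r_0).$$

Since $\psi_0/\gamma=e^{-dA^2/2}\prod_i\cosh(Ax_i)$,

$$e^{A(r-|x|_1)}\le\frac{w\gamma(x)}{\psi_0(x)}\le2^de^{A(r-|x|_1)}.\tag{6}$$

Together with $\gamma(V)\ge1/2$, this gives (ii). With $\nabla^2$ the Laplacian, define

$$b=\frac1\gamma\Big(1-\frac{\nabla^2}{dA^2}\Big)^2f.$$

Integration by parts yields

$$\int b(x)\gamma(x-y)\,dx=e^{-|y|_2^2/2}\Big(1-\frac{|y|_2^2}{dA^2}\Big)^2\int e^{y\cdot x}f(x)\,dx.$$

This proves (i), and hence $\int b\psi=0$. As $A\to\infty$, $b\to f/\gamma$ uniformly. So $b$ is bounded uniformly in large $A$, and $b>-1$.

On the support of $b$, (6) gives $\psi\le2w\gamma$. Therefore $K((1+b)\psi,\psi)\le\int b^2\psi=O(w)$. The remaining part of the divergence in (iii) is

$$\int(1+b)\psi\log\frac\psi{\psi_0}\le\int(1+b)(\psi_0+w\gamma)\log\Big(1+\frac{w\gamma}{\psi_0}\Big).$$

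The term with $\psi_0$ is $O(w)$, because $\log(1+t)\le t$. By (6) and Lemma 4(c), the term with $w\gamma$ is at most

$$wA\int(r-|x|_1)_+(1+b)\gamma+O(w)\le wu(\delta+o(1)).$$

This proves (iii). $\square$

## 3 Application to underestimation exponents

A *source* is the stationary law $P_\theta$ of the observations, for a parameter $\theta$ with irreducible transition matrix. Let $\mathcal H_k$ be the set of laws of all stationary $k$-state HMMs with means in $\mathcal C$, irreducible or not. The order $k_0$ of a source $P$ is the least $k$ with $P\in\mathcal H_k$. Writing $P^n$ for the law of $X_1^n$, set

$$K_\infty(Q,P)=\lim_n\frac1nK(Q^n,P^n),\qquad\mathcal E_k(P)=\min_{Q\in\mathcal H_k}K_\infty(Q,P),\qquad\mathcal E^*(P)=\mathcal E_{k_0-1}(P).$$

The next two statements rely on standard arguments and are proved in Appendix B. The second combines Stein's lemma, as used by Gassiat & Boucheron (2003), with a test in the manner of Hoeffding (1965) and Zeitouni & Gutman (1991).

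**Lemma 5** *Let $P=P_{\theta_0}$ be a source, and let $1/c_P$ be the least stationary probability of a hidden state.*

*(a) For stationary $Q$, the sequence $a_\ell=K(Q^\ell,P^\ell)-\log c_P$ is superadditive. In particular, $K_\infty(Q,P)=\sup_\ell a_\ell/\ell$ and $K(Q^n,P^n)\ge\lfloor n/\ell\rfloor a_\ell$.*

*(b) The minimum defining $\mathcal E_k(P)$ is attained, and $\theta\mapsto\mathcal E_k(P_\theta)$ is lower semicontinuous at $\theta_0$.*

*(c) Let the laws $\mu_n$ satisfy $E_{\mu_n}\sum_t|X_t|=O(n)$ and $\limsup n^{-1}K(\mu_n,P^n)<a$. Then $\theta_0$ has a neighborhood on which $\limsup-n^{-1}\log P_\theta(A_n)\le2a$, for all events such that $\mu_n(A_n)\ge1/2$ eventually.*

**Proposition 6** *An estimator that is consistent in probability at every source satisfies $\overline{\mathcal E}\le\mathcal E^*$ at every source of order at least $2$. There is an almost surely consistent estimator, requiring no bound on the order, with $\underline{\mathcal E}=\mathcal E^*$ at every such source. Its overestimation probability is $O(e^{-c\sqrt n})$, with $c$ depending on the source.*

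We can now state the main results.

**Theorem 7 (Poisson emissions)** *In example **PE**, let $0\in\mathcal C$ and assume (B). Let $\theta_\lambda$ be given by*

$$\mathbf p=\begin{pmatrix}0&1&0\\0&0&1\\1/2&0&1/2\end{pmatrix},\qquad\mathbf m=(\lambda,\lambda,0).$$

*Then $\mathcal E^*(P_{\theta_\lambda})=\lambda/2+O(\lambda^2)$ as $\lambda\to0$. There is an absolute constant $c$ such that, for every small $\lambda>0$ and every $\theta$ in a neighborhood of $\theta_\lambda$ in $\Theta_3$, the source $P_\theta$ has order $3$ and both estimators satisfy*

$$\overline{\mathcal E}(\widehat k,P_\theta)\le c\lambda^2,\qquad\text{whereas}\qquad\mathcal E^*(P_\theta)\ge\lambda/3.$$

**Theorem 8 (Gaussian emissions)** *For every $\varepsilon>0$ there are $k_0\ge 2$ and $\Lambda>0$ with the following property. In example **GE**, let $\mathcal C$ have length at least $\Lambda\sigma$, and assume (C). Then, for every $\theta$ in a nonempty open subset of $\Theta_{k_0}$, $P_\theta$ is a source of order $k_0$ and both estimators satisfy*

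$$\overline{\mathcal E}(\widehat k,P_\theta)<\varepsilon\,\mathcal E^*(P_\theta).$$

**Proposition 9** *In example **GE**, let $\Delta_{n1}=o(n)$. Every source $P$ of order $2$ satisfies $\underline{\mathcal E}(\widehat k^{\rm ML},P)\ge\mathcal E^*(P)/4$.*

The open sets in Theorems 7 and 8 do not depend on the penalty. The proofs also apply unchanged if the estimators are given a prior upper bound on the order. We do not know whether the Gaussian loss remains unbounded for the BIC penalty, for a fixed order $k_0\ge3$, or for fixed $\mathcal C$ and $\sigma$.

*Proof of Theorem 7.* Write $P=P_{\theta_\lambda}$. The stationary vector is $\pi=(\frac14,\frac14,\frac12)$. Put

$$H=\mathbf p\,\mathrm{diag}(e^{-\lambda},e^{-\lambda},1),\qquad J=\mathrm{diag}(1,1,0).$$

The Perron root $\varrho$ of $H$ solves $2\varrho^3=\varrho^2+e^{-2\lambda}$, so $\varrho=1-\lambda/2+O(\lambda^2)$.

*The optimal exponent.* If $Z_t=1$ then $Z_{t+2}=3$. If $Z_t=2$ then $Z_{t+2}\in\{1,3\}$. Thus one of $Z_1,Z_3,Z_5$ equals $3$, and

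$$P\{X_1X_3X_5>0\}=0.$$

In a two-state chain, every state of positive stationary mass returns to itself in two steps with positive probability. If such a state has positive mean, the corresponding $Q\in\mathcal H_2$ charges the event above, and $K_\infty(Q,P)=\infty$. The only other member of $\mathcal H_2$ is the zero process. Since $P\{X_1^n=0\}=\pi H^n\mathbf 1$, we get $\mathcal E_2(P)=-\log\varrho=\lambda/2+O(\lambda^2)$. In particular, $P$ has order $3$.

*The cost of the misleading distribution.* We show that, for a suitable absolute constant $B$,

$$K(\mu_n^{B,\lambda},P^n)\le c\lambda^2n+O(\log n).\tag{7}$$

Let $u$ (a column) and $v$ (a row) be Perron vectors of $H$ with $v\mathbf 1=vu=1$. Then $u=\mathbf 1+O(\lambda)$ and $v=\pi+O(\lambda)$. The other two eigenvalues of $\mathbf p$ are distinct and have modulus $2^{-1/2}<3/4$. So, uniformly in small $\lambda$,

$$H^t\ge(1-c_1(3/4)^t)\,\varrho^t\,uv\quad\text{entrywise}.\tag{8}$$

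Choose $B$ with $c_1(3/4)^{B/2}\le1/2$.

Let $x$ be in the support of $\mu_n^{B,\lambda}$, with ones at $t_1<\dots<t_s$. Then

$$P^n(x)=\lambda^s\,\pi H^{t_1}JH^{t_2-t_1}J\cdots JH^{n-t_s}\mathbf 1.$$

Call a gap $t_{i+1}-t_i$ short if it is less than $B/2$. The ones lie in distinct blocks, so two consecutive gaps cannot both be short. Apply (8) to every gap that is not short. At the two ends, use $\pi\ge v/2$ and $\mathbf 1\ge u/2$. The product then splits into scalar factors of two kinds.

- A one with no adjacent short gap contributes $vJu=\frac12+O(\lambda)$.
- A pair with short gap $t$ contributes $vJH^tJu$. This is at least $c\varrho^t(vJu)^2$, because $J\mathbf p^tJ\ne0$ for every $t\ge1$, as the paths $1\to2$ and $2\to3\to\dots\to3\to1$ show.

Consequently,

$$\log P^n(x)\ge s\log\frac\lambda2-\frac{\lambda n}2-c\lambda^2n-c\sum_{i<s}(3/4)^{t_{i+1}-t_i}-\log4.$$

For large $n$, two given positions both carry a one with probability at most $(s/(NB))^2\le\lambda^2$. The last sum therefore has expectation at most $3\lambda^2n$. On the other hand, by Stirling's formula,

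$$\log\mu_n^{B,\lambda}(x)\le\log s!-s\log((N-s)B)\le s\log\frac\lambda2-\frac{\lambda n}2+c\lambda^2n+O(\log n).$$

Subtracting gives (7).

By Lemma 5(b), $\mathcal E_2(P_\theta)\ge\lambda/3$ near $\theta_\lambda$, so these sources have order $3$. Proposition 1 and Lemma 5(c), with $A_n=\{\widehat k_n\le2\}$, complete the proof. $\square$

*Proof of Theorem 8.* Take $\sigma=1$, and apply Proposition 3 with $\delta=\varepsilon/70$. Fix $A$ so large that $u\ge16$, $wu\le1$ and $\phi_0\{|x|\ge A/2\}\le0.01$. Put $T=d+2$. These quantities remain fixed, and a new parameter $\eta$ will tend to $0$.

*Step 1: the source.* Let $P_\circ$ be the stationary process with uniform phase whose means form independent blocks

$$(3A,\ 2A,\ y_1,\dots,y_d).$$

Here $y=0$ with probability $w$, and otherwise $y$ is uniform on $\{\pm A\}^d$. The last $d$ observations of a block thus have density $\psi$. This process is an HMM with $3d+2$ states. Let $k_\circ$ be the least number of states of a stationary Gaussian HMM with law $P_\circ$, the means being arbitrary real numbers.

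*Every representation of $P_\circ$ with $k_\circ$ states has exactly one state of mean $2A$.* Indeed, all its states have positive mass, and by Gaussian deconvolution its sequence of means has the law just described. Merge all states of mean $2A$, adding their incoming probabilities and averaging their outgoing rows with stationary weights. This preserves the law of the means along one excursion from $2A$, and makes successive excursions independent. Under $P_\circ$ they already are independent, so the merged chain also represents $P_\circ$. Minimality proves the claim. We call this state the *separator*. It is visited every $T$ steps, so the representation is irreducible.

Fix such a representation and put $M=1/\eta$. Add a state of mean $M$, and redirect to it a fraction $\eta$ of each transition into a state of mean $3A$. We complete the chain in two ways.

- If the new state leads to the separator, we obtain a parameter $\theta_1$ with $k_\circ+1$ states.
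- Alternatively, let it lead to a second new state of mean $2A$. The row of this state is that of the separator, conditioned on the next mean being nonzero. We obtain an irreducible source $P_\eta$ with $k_\circ+2$ states.

Given the phase, both processes have independent blocks. Writing a block as $(x_1,x_2,x')$, their block densities are respectively

$$\chi_1=[(1-\eta)\phi_{3A}(x_1)+\eta\phi_M(x_1)]\,\phi_{2A}(x_2)\,\psi(x'),$$

$$\chi=\phi_{2A}(x_2)\,[(1-\eta)\phi_{3A}(x_1)\psi(x')+\eta\phi_M(x_1)\psi_0(x')].$$

*Step 2: all smaller models are far from $P_\eta$.* Let $Q_\eta$ be any stationary Gaussian HMMs with $k_\circ+1$ states and arbitrary real means. We claim that

$$D:=\liminf_{\eta\to0}\frac T\eta K_\infty(Q_\eta,P_\eta)\ge\frac{wu}{16}.\tag{9}$$

We may assume $D<1/16$, and we work along a sequence that realizes $D$. For a bounded function $F$ of $\ell$ coordinates, the variational formula for $K$ gives

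$$K_\infty(Q_\eta,P_\eta)\ge E_{Q_\eta}F-\limsup_n\frac1n\log E_{P_\eta}\exp\sum_{t=0}^{n-\ell}F(X_{t+1}^{t+\ell}).\tag{10}$$

Given the phase, the sum is a function of independent blocks, with mean $nE_{P_\eta}F+O(1)$. By the bounded differences inequality (McDiarmid, 1989), the upper limit in (10) is at most $E_{P_\eta}F+c\|F\|_\infty^2$, where $c$ depends only on $T$ and $\ell$. Optimizing over multiples of $F$ shows that $Q_\eta^\ell$ and $P_\eta^\ell$ are within $O(\sqrt\eta)$ in total variation. Hence

$$Q_\eta^\ell\to P_\circ^\ell\quad\text{in total variation, for every }\ell.\tag{11}$$

Next take $F=\mathbf 1\{x_1>M/2\}G(x_2^T)$, with $G$ fixed and bounded. Given the phase, the sum in (10) is at most $O(1)$ plus the sum over complete blocks of

$$F(\text{block})+\|G\|_\infty\,\#\{2\le t\le T:x_t>M/2\}.$$

Outside an event of probability $o(\eta)$, an observation in a block exceeds $M/2$ exactly when its mean is $M$. The exponential of the last display thus has expectation $1+\eta\int(e^G-1)\bar\psi+o(\eta)$, where $\bar\psi=\phi_{2A}\otimes\psi_0$. Therefore

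$$D\ge\limsup\frac T\eta E_{Q_\eta}\big[\mathbf 1\{X_1>M/2\}G(X_2^T)\big]-\int(e^G-1)\bar\psi.\tag{12}$$

Put $\alpha_\eta=(T/\eta)Q_\eta\{X_1>M/2\}$. The choice $G=-1$ gives $\liminf\alpha_\eta\ge1-e^{-1}-D>1/2$.

Pass to a subsequence along which the transition matrices, stationary vectors and means of $Q_\eta$ converge, the means in $[-\infty,\infty]$. The states of positive limiting mass form a closed set for the limiting matrix. By (11), their limiting means are finite and they represent $P_\circ$. So there are at least $k_\circ$ of them. Their contribution to $\alpha_\eta$ tends to $0$, so there must be a further state, which we denote by $*$.

Since $Q_\eta$ has only $k_\circ+1$ states, the state $*$ is unique and the other states converge to a minimal representation of $P_\circ$. The state $*$ accounts for $\alpha_\eta-o(1)$, so its mean tends to $+\infty$. For $G\ge0$, (12) now gives

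$$D\ge\frac12\limsup E_{Q_\eta}[G(X_2^T)\mid Z_1=*]-\int(e^G-1)\bar\psi.\tag{13}$$

Let $\beta$ be the limiting probability of moving from $*$ to the unique separator. Every other state has limiting mean in $\{0,\pm A,3A,+\infty\}$. Taking $G=\mathbf 1\{|x_2-2A|>A/2\}$ in (13) yields

$$D\ge0.495(1-\beta)-0.01(e-1),$$

so $\beta\ge1/2$. In the limit, the $d$ observations that follow the separator have density $\psi$. Taking $G=u\mathbf 1\{x'\in V\}$ and using Proposition 3(ii), we obtain

$$D\ge\frac u4\psi(V)-e^u\psi_0(V)\ge w\Big(\frac u8-1\Big)\ge\frac{wu}{16}.$$

This proves (9).

*Step 3: a misleading distribution is close to $P_\eta$.* On a block, set

$$h=1+\mathbf 1\{x_1>M/2\}\,b(x').$$

Let $h_n$ be the product of $h$ over the first $\lfloor n/T\rfloor$ blocks. Let $g$ be the density under $\theta_1$ when time $1$ begins a block. By Proposition 3(i), $h_n$ satisfies (1) and $\int h_ng=1$. Let $\mu_n$ have density $h_ng$.

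Write $\widetilde\psi=(1+b)\psi$. Revealing whether the first mean of a block is $3A$ or $M$ can only increase the divergence, so

$$K(h\chi_1,\chi)\le\phi_{3A}\{x>M/2\}K(\widetilde\psi,\psi)+\eta K(\widetilde\psi,\psi_0)+\eta\,\phi_M\{x\le M/2\}K(\psi,\psi_0).$$

The first and third terms are $o(\eta)$. Fixing the phase under $P_\eta$ costs at most $\log T$, and the last incomplete block costs $O(1)$. By Proposition 3(iii),

$$\limsup_n\frac1nK(\mu_n,P_\eta^n)\le\frac\eta T\,(2\delta wu+o(1)).\tag{14}$$

*Step 4: conclusion.* Put $k_0=k_\circ+2$ and $a=\eta wu/T$. By (9) and (14), we can fix $\eta$ so small that $M>3A$, the left side of (14) is less than $2.1\delta a$, and $K_\infty(Q,P_\eta)\ge0.061a$ for all stationary Gaussian HMMs $Q$ with $k_0-1$ states.

Let $\Lambda=A+M$. After a translation, we may suppose that $\mathcal C\supset[-A,M]$. Proposition 2 gives $\mu_n\{\widehat k_n<k_0\}\to1$. By Lemma 5, every $\theta$ near the parameter of $P_\eta$ has $\mathcal E_{k_0-1}(P_\theta)>0.06a$, hence order $k_0$, and

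$$\overline{\mathcal E}(\widehat k,P_\theta)\le4.2\,\delta a=0.06\,\varepsilon a<\varepsilon\,\mathcal E^*(P_\theta).\qquad\square$$

*Proof of Proposition 9.* We use Theorem 1 of Chen (2024). Let $\xi$ be a standard Gaussian vector, and let $F$ be convex with $Ee^{tF(\xi)}<\infty$ for all $t>0$. Then $t\mapsto t^{-1}\log Ee^{tF(\xi)}$, with value $EF(\xi)$ at $0$, is convex.

Take $\sigma=1$ and let $Q_m$ be the i.i.d. law with marginal $\phi_m$. The function $\log(dP^n/dQ_m^n)$ is the logarithm of a finite sum of exponentials of affine functions, so it is convex and Lipschitz. Comparing $t=0,\frac12,1$ gives

$$\int\sqrt{dP^n\,dQ_m^n}\le e^{-K(Q_m^n,P^n)/4}.$$

The density of $P^n$ is at most $2\widehat g_2$, hence at most $e^{o(n)}\widehat g_1$ on $\{\widehat k_n^{\rm ML}=1\}$. By (5) with $k=1$,

$$P\{\widehat k_n^{\rm ML}=1\}\le e^{o(n)}\max_{m\in\Gamma}e^{-K(Q_m^n,P^n)/4}.$$

If $m_n\to m$ along a subsequence, then Lemma 5(a) and the lower semicontinuity of $K$ give $\liminf n^{-1}K(Q_{m_n}^n,P^n)\ge K_\infty(Q_m,P)\ge\mathcal E^*(P)$ along it. The result follows from the compactness of $\mathcal C$. $\square$

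## A Proof of Lemma 4

Let $\xi\sim N(0,1)$ and $c_0=E|\xi|<1$. Put $L(t)=\log\cosh t$ and $G(t)=EL(t\xi)$. The function $L$ is even and strictly convex, and $L(t)/t^2$ decreases on $(0,\infty)$. For a small $\kappa>0$, set

$$a=c_0(1+\kappa-\kappa^2),\qquad r_0=c_0(1+\kappa^2)d,\qquad r_1=(1+\kappa)r_0,\qquad r=r_1+1.$$

We first choose $\kappa$ small, then $d$ large.

*Two scalar inequalities.* By Jensen's inequality, $G(t)>L(c_0t)$ for $t>0$, and the ratio tends to $c_0^{-2}>1$ at $0$. Also $L(at)\le(1+\kappa)^2L(c_0t)$. So there is an absolute $c_1>0$ such that, for small $\kappa$,

$$G(t)\ge(1+c_1)L(at)\qquad(0\le t\le1).\tag{A.1}$$

The positive continuous function $G(t)-L(c_0t)$ equals $E\log(1+e^{-2t|\xi|})-\log(1+e^{-2c_0t})$ for $t>0$. For $t\ge1$ the first term is at least a multiple of $1/t$, and the second decays exponentially. Thus $G(t)-L(c_0t)\ge c/t$ for $t\ge1$. By the arithmetic-geometric mean inequality, there is an absolute $c_2>0$ such that

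$$G((1+\kappa)t)-L(at)\ge\frac c{2t}+c_0\tanh(c_0)\,\kappa^2t\ge c_2(\kappa+\kappa^2t)\qquad(t\ge1).\tag{A.2}$$

*Comparison of Laplace transforms.* For $j=0,1$, let $V_j=\{|x|_1\le r_j\}$ and let $\rho_j$ be $\gamma$ conditioned on $V_j$. By the law of large numbers, $\gamma(V_j)\to1$ as $d\to\infty$. We have $L(t\xi)\le(1+\xi^2)L(t)$ and $G(t)\ge c_0^2L(t)$. The Cauchy-Schwarz inequality on the complement of $V_j$ therefore gives

$$E_{\rho_j}L(tx_i)\ge(1-o(1))G(t)\quad\text{uniformly in }t.\tag{A.3}$$

Also $E_{\rho_0}x_i^2\le1/\gamma(V_0)=1+o(1)$. We claim that, for large $d$,

$$E_{\rho_1}e^{y\cdot x}\ge\prod_i\cosh(ay_i)\qquad\text{for all }y\in\mathbb R^d.\tag{A.4}$$

By symmetry under sign changes, the left side equals $E_{\rho_1}\exp\sum_iL(y_ix_i)$. Let $I=\{i:|y_i|>1\}$. If $I$ is empty, (A.4) follows from Jensen's inequality, (A.3) and (A.1).

Otherwise, let $S$ multiply the coordinates in $I$ by $1+\kappa$, so that $SV_0\subset V_1$. Restricting the integral to $SV_0$ and changing variables gives

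$$E_{\rho_1}e^{y\cdot x}\ge\gamma(V_0)\,E_{\rho_0}\exp\Big(\sum_iL(y_i(Sx)_i)+\sum_{i\in I}\big[\log(1+\kappa)-(\kappa+\kappa^2/2)x_i^2\big]\Big).$$

Apply Jensen's inequality. By (A.1) and (A.3), each $i\notin I$ contributes at least $L(ay_i)$ to the exponent. By (A.2), (A.3) and $G(t)\le|t|$, each $i\in I$ contributes at least

$$L(ay_i)+c_2\kappa+(c_2\kappa^2-o(1))|y_i|-\kappa^2-o(1)\ge L(ay_i)+c_2\kappa/2.$$

The $o(1)$ terms do not depend on $y$. Since $I$ is nonempty, the surplus compensates for $\log\gamma(V_0)=o(1)$. This proves (A.4).

*Construction of $f$.* Let $\rho$ be uniform on $\{\pm a\}^d\subset V_1$. Let $\zeta$ be a smooth probability density supported in a small neighborhood of $0$, inside $\{|x|_1\le1/2\}$. Set

$$f=(1-\kappa^2)\,(\rho-\rho_1)*\zeta.$$

This function is smooth and has the required support, and (a) follows from (A.4).

For large $d$, and then for a small enough support of $\zeta$, we have $\rho_1*\zeta\le(1+\kappa^2/2)\gamma$. Consequently $\gamma-(1-\kappa^2)\rho_1*\zeta$ is at least $\kappa^2\gamma/2$, which gives (b). This remainder has mass $\kappa^2$, and $\rho*\zeta$ is carried by $\{|x|_1\ge ad-1\}$. Hence

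$$\int(r-|x|_1)_+(\gamma+f)\le\kappa^2r+(r-ad+1)\le c\kappa^2d+3.$$

Since $r-r_0\ge c_0\kappa d$, (c) holds for small $\kappa$ and large $d$. $\square$

## B Proofs of Lemma 5 and Proposition 6

*Proof of Lemma 5.* Conditioning on the hidden state at time $\ell$ gives

$$P^{\ell+\ell'}\le c_P\,P^\ell\otimes P^{\ell'}.\tag{B.1}$$

Divergence from a product measure is at least the sum of the marginal divergences. This gives superadditivity. The rest of (a) follows from Fekete's lemma and the monotonicity of $K(Q^n,P^n)$ in $n$.

Parametrize $\mathcal H_k$ by the compact set of triples (transition matrix, means, stationary vector). Finite-dimensional laws are continuous in total variation in these parameters, and $c_{P_\theta}$ is continuous at $\theta_0$. By (a), $K_\infty(Q,P_\theta)$ is a supremum of jointly lower semicontinuous functions. This gives (b).

For $\tau>0$ and $\theta$ close enough to $\theta_0$, each initial and transition probability is at least $e^{-\tau}$ times its value at $\theta_0$. Each emission density at $x$ is at least $e^{-\tau(1+|x|)}$ times its value at $\theta_0$; this includes Poisson means equal to $0$. So $\limsup n^{-1}K(\mu_n,P_\theta^n)<a$ near $\theta_0$. Finally, data processing gives

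$$-\mu_n(A_n)\log P_\theta(A_n)\le K(\mu_n,P_\theta^n)+\log2,\tag{B.2}$$

which proves (c). $\square$

*Proof of Proposition 6.* If $Q$ is a source with fewer than $k_0$ states, then $Q\{\widehat k_n<k_0\}\to1$, and (B.2) gives $\overline{\mathcal E}\le K_\infty(Q,P)$. Any $Q\in\mathcal H_{k_0-1}$ is a mixture $\sum_i\omega_iQ_i$ of fewer than $k_0$ such sources, and $K(Q^n,P^n)\ge\sum_i\omega_iK(Q_i^n,P^n)-\log k_0$. The first assertion follows.

For the second, consider the functions of finitely many coordinates that take rational values in $[-1,1]$ and are constant on the cells of a finite partition into boxes with rational or infinite endpoints. List them as $F_1,F_2,\dots$, with repetitions allowed, so that $F_i$ depends only on the first $i$ coordinates. Put

$$\bar F_i=\frac1n\sum_{t=0}^{n-i}F_i(X_{t+1}^{t+i}).$$

Let $\widetilde k_n$ be the least $k\le n$ for which some $Q\in\mathcal H_k$ satisfies $|\bar F_i-E_QF_i|\le in^{-1/4}$ for all $i\le n$. Set $\widetilde k_n=n$ if there is no such $k$.

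For an irreducible matrix $\mathbf p$ with stationary vector $\pi$, the partial sums of $\sum_t(\mathbf p^t-\mathbf 1\pi)$ are bounded. Under $P$, the Doob martingale of $n\bar F_i$ with respect to the history of $(Z_t,X_t)$ therefore has increments at most $ci$ in absolute value. Also $|E_P\bar F_i-E_PF_i|\le i/n$. By Azuma's inequality, $Q=P$ meets all the constraints except with probability $O(ne^{-c\sqrt n})$. This bounds overestimation, and shows that almost surely $P$ meets the constraints for all large $n$. If $\widetilde k_n<k_0$ infinitely often on that event, compactness gives $Q\in\mathcal H_{k_0-1}$ with $E_QF_i=E_PF_i$ for all $i$, which is impossible. So $\widetilde k_n$ is almost surely consistent.

Now fix $a<\mathcal E^*(P)$. By Lemma 5(a) and the variational formula for $K$, each $Q\in\mathcal H_{k_0-1}$ admits a multiple $F$ of some $F_i$, depending on $\ell$ coordinates, with

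$$E_QF>a\ell+\log(c_PE_Pe^F).$$

By compactness, finitely many pairs $(F,\ell)$ suffice for all $Q$. On $\{\widetilde k_n<k_0\}$, one of them satisfies

$$\sum_tF(X_{t+1}^{t+\ell})\ge n\big[a\ell+\log(c_PE_Pe^F)\big]-o(n).$$

Hölder's inequality over the residues of $t$ modulo $\ell$, followed by (B.1), gives

$$E_P\exp\Big(\frac1\ell\sum_tF(X_{t+1}^{t+\ell})\Big)\le c\,(c_PE_Pe^F)^{n/\ell}.$$

By Markov's inequality, $P\{\widetilde k_n<k_0\}\le e^{-an+o(n)}$. $\square$
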